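# Expected Curvature is the Price of Gradient Perturbation in Differentially Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. analyze differentially private gradient descent by assuming a lower bound on the *expected curvature*, the curvature that the noisy iterates meet on average. We ask what value this quantity actually takes, and find that it measures the cost of the noise. Let $\lambda$ be the sum of the step sizes. The expected curvature of the Moreau envelope with parameter $\lambda$ defines an effective dimension $p_\lambda$, which never exceeds the true dimension $p$. We prove that on every convex Lipschitz objective, the classical utility bound of unmodified DP-GD and DP-SGD holds with $p_\lambda$ in place of $p$. The bound holds for the last iterate with no logarithm in the noise term, which is false for non-Gaussian noise of the same covariance. A converse identifies the expected curvature along the path of DP-GD. As consequences, we remove the logarithm from the DP-SGD rates of Yu et al., unify and sharpen several dimension-independent bounds, and obtain near-optimal dimension-independent rates when the Hessian spectrum decays but its eigenvectors vary from point to point.

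## 1 Introduction

The standard way to train a model with differential privacy is to add Gaussian noise to every gradient [Bassily et al., 2014; Abadi et al., 2016]. The usual analysis counts this noise as extra gradient variance. With step size $\eta$ and noise $\mathcal N(0,\sigma^2I_p)$, it charges $\eta\sigma^2p$ to the average iterate and $\eta\sigma^2p\log T$ to the last of $T$ iterates, whatever the objective.

Yu et al. [2020] observed that this analysis ignores how the noise interacts with the objective $F$. They introduced the expected curvature, a lower bound $\nu$ on

$$\frac{\mathbb E\langle\nabla F(\tilde x),\tilde x-x_*\rangle}{\mathbb E\|\tilde x-x_*\|^2},\tag{1}$$

where $\tilde x$ is a noisy iterate and $x_*$ is a minimizer. They estimate $\nu$ by the average eigenvalue of the Hessian and use it in place of strong convexity, so more curvature gives a better bound. Later work points the opposite way: the dimension disappears when $F$ is nearly *flat* outside a few fixed directions [Song et al., 2021; Li et al., 2022; Ma et al., 2022]. This leads to our question.

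*What is the expected curvature along an actual run, and what does it say about utility on an arbitrary convex objective?*

A run whose step sizes sum to $\lambda$ keeps the noise in directions with curvature below $1/\lambda$ and damps it in the others. Curvature should therefore be capped at $1/\lambda$ before it is averaged. Replacing $F$ by its Moreau envelope in (1) does this without reference to a Hessian or a basis. Our contributions are the following.

- We define the resulting effective dimension $p_\lambda$. We bound the average loss along the run by a Gaussian average of the Moreau envelope, with constant one (Theorem 1).
- Our main result (Theorem 2) shows that the noise costs the last iterate $O(\eta\sigma^2p_\lambda)$. It needs no smoothness, regularization or special schedule.
- We prove a converse for DP-GD on every smooth convex objective (Theorem 3). It shows that Theorem 1 is tight on each symmetric objective of polynomial growth.
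- We derive private rates (Theorem 4). When the $j$-th Hessian eigenvalue is everywhere at most $j^{-\alpha}$ with $\alpha>1$, the minimax risk in high dimension is $(n\epsilon)^{-2\alpha/(2\alpha+1)}$, up to a power of $\log(1/\delta)$.

| Analysis | Additional requirement | Output | Multiplier of $\eta\sigma^2$ |
|---|---|---|---|
| Shamir and Zhang [2013], as used by Yu et al. | none | last | $p\log T$ |
| Song et al. [2021] | linear model of rank $k$ | average | $k$ |
| Li et al. [2022] | gradients near fixed subspaces; ridge term | average | $k$, plus a tail term |
| Ma et al. [2022] | one matrix $H\succeq\nabla^2F(x)$ for all $x$; weight decay | average or last | $\log\det(I+\lambda H)$, up to $\log T$ for the last |
| Theorem 2 | none | last | $p_\lambda$ |

*Table 1: The cost of the noise for convex Lipschitz objectives, up to constants. We have $p_\lambda\le p$ always, $p_\lambda\le k$ in the second row, and $p_\lambda\le\log\det(I+\lambda H)$ in the fourth. Theorem 4(d) covers the third.*

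## 2 Preliminary

Let $F:\mathbb R^p\to\mathbb R$ be convex with a minimizer $x_*$. We translate so that $x_*=0$ and $F(x_*)=0$. We study the iteration

$$x_{t+1}=x_t-\eta_t(g_t+z_t),\qquad z_t\sim\mathcal N(0,\sigma^2I_p),\quad\sigma>0.$$

Given the past, the mean of $g_t$ is a subgradient of $F$ at $x_t$. We assume $\mathbb E\|g_t\|^2\le L^2$ and $\mathbb E\|x_0\|^2\le R^2$. The noise $z_t$ is independent of $g_t$ and the past. These conditions hold for $0\le t\le T$. The output is $x_T$, so step $T$ appears only in the analysis.

When $F$ is the average of $n$ convex $L$-Lipschitz losses, DP-GD uses the full gradient and DP-SGD uses the gradient of one uniformly sampled loss. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one record.

Write
$$F_t=\mathbb EF(x_t),\qquad q_t=\mathbb E\langle g_t,x_t\rangle,\qquad w_t=-\sum_{j<t}\eta_jz_j,\qquad s_t^2=\sigma^2\sum_{j<t}\eta_j^2,$$
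and set $\lambda=\sum_{t<T}\eta_t$, $s=s_T$ and $\eta=\eta_T$. Thus $F_t$ is the expected excess risk, $q_t$ is the numerator of (1), and $0\le F_t\le q_t<\infty$.

The steps are *slowly decaying* if $\eta_{t+1}\le\eta_t\le(1+1/T)\eta_{t+1}$ for all $t<T$. This includes constant steps, and it implies $\lambda\asymp\eta T$ and $s^2/\lambda\asymp\eta\sigma^2$. Throughout, $Z$ is an independent standard Gaussian vector, $C$ is a universal constant that may change between lines, and $\asymp$ hides universal constants.

## 3 Main Results

We first define the capped curvature. We then prove the upper bounds and the converse, and apply them to DP-SGD.

### 3.1 Capped Expected Curvature

The Moreau envelope of $F$ is
$$M(w)=\min_u\Big\{F(u)+\frac{\|u-w\|^2}{2\lambda}\Big\},$$
and $P(w)$ denotes the minimizing $u$. The function $M$ is convex and nonnegative, and $M(0)=0$. Its gradient $\nabla M(w)=(w-P(w))/\lambda$ is $1/\lambda$-Lipschitz.

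**Definition 1.** The *capped expected curvature* and the *effective dimension* at noise scale $\varsigma>0$ are
$$\nu_\lambda(\varsigma)=\frac{\mathbb E\langle\nabla M(\varsigma Z),\varsigma Z\rangle}{\mathbb E\|\varsigma Z\|^2},\qquad p_\lambda(\varsigma)=\lambda p\,\nu_\lambda(\varsigma).$$
We also write $\Phi(\varsigma)=\mathbb EM(\varsigma Z)$.

So $\nu_\lambda$ is the ratio (1) for $M$, with the noise centered at the minimizer.

**Lemma 1.**

(a) For each $v$, $\mathbb EM(v+\varsigma Z)$ is nondecreasing in $\varsigma\geq0$. Moreover, $\Phi(\varsigma)\le\varsigma^2p_\lambda(\varsigma)/\lambda\le\Phi(2\varsigma)$.

(b) $\|\nabla M(v)\|^2\le2M(v)/\lambda$ and $M(v+w)\le2M(v)+\|w\|^2/\lambda$.

(c) $0\le p_\lambda(\varsigma)\le p$. If $F$ is $C^2$ and $\nabla^2F(x)$ has eigenvalues $h_1(x)\ge\dots\ge h_p(x)$, then
$$p_\lambda(\varsigma)=\mathbb E\sum_j\frac{\lambda h_j(P(\varsigma Z))}{1+\lambda h_j(P(\varsigma Z))}.$$

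*Proof.* (a) The function $\varsigma\mapsto\mathbb EM(v+\varsigma Z)$ is convex and even. Convexity also gives $M(w)\le\langle\nabla M(w),w\rangle\le M(2w)-M(w)$.

(b) The first claim follows from $M(v)\ge\|v-P(v)\|^2/(2\lambda)$. For the second, take $u=P(v)$ in the definition of $M(v+w)$.

(c) Gaussian integration by parts gives $p_\lambda(\varsigma)=\mathbb E\operatorname{tr}\lambda\nabla^2M(\varsigma Z)$, and $0\preceq\lambda\nabla^2M\preceq I$ almost everywhere. Differentiating $P+\lambda\nabla F(P)=w$ gives $\lambda\nabla^2M=I-(I+\lambda\nabla^2F(P))^{-1}$. ∎

For a quadratic with Hessian $H$, $p_\lambda$ is the usual effective dimension of ridge regression. The estimate $\operatorname{tr}(H)/p$ of Yu et al. is the limit of $\nu_\lambda$ as $\lambda\to0$. Gaussian averages of Moreau envelopes also appear in the asymptotics of M-estimators [Thrampoulidis et al., 2018].

### 3.2 Utility Guarantee for the Average Iterate

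We compare the iterates with a point that depends on all of the noise, and reveal that point gradually through its Doob martingale.

**Lemma 2.** Let $t\le T+1$, and let $u$ be a square-integrable function of $(x_0,z_0,\dots,z_{t-1})$. Put $u_j=\mathbb E[u\mid x_0,z_0,\dots,z_{j-1}]$. Then
$$\mathbb E\|x_t-u\|^2+2\sum_{j<t}\eta_j\mathbb E\langle g_j,x_j-u_j\rangle\le\mathbb E\|x_0+w_t-u\|^2+L^2\sum_{j<t}\eta_j^2,$$
and $\mathbb E\langle g_j,x_j-u_j\rangle\ge F_j-\mathbb EF(u)$.

*Proof.* Let $\Delta_j=-\eta_jz_j-(u_{j+1}-u_j)$, so that $x_{j+1}-u_{j+1}=(x_j-u_j-\eta_jg_j)+\Delta_j$. Given $g_j$ and the past, $\Delta_j$ has mean zero. Hence
$$\mathbb E\|x_{j+1}-u_{j+1}\|^2\le\mathbb E\|x_j-u_j\|^2-2\eta_j\mathbb E\langle g_j,x_j-u_j\rangle+\eta_j^2L^2+\mathbb E\|\Delta_j\|^2.$$
Sum over $j<t$. Orthogonality of martingale increments gives
$$\mathbb E\|x_0-u_0\|^2+\sum_{j<t}\mathbb E\|\Delta_j\|^2=\mathbb E\|x_0+w_t-u\|^2,$$
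which proves the first claim. The second follows from the subgradient inequality and Jensen's inequality $\mathbb EF(u_j)\le\mathbb EF(u)$. ∎

**Theorem 1.** For any positive step sizes,
$$\frac1\lambda\sum_{t<T}\eta_tF_t\le\mathbb EM(x_0+sZ)+\frac{L^2}{2\lambda}\sum_{t<T}\eta_t^2.$$

*Proof.* Apply Lemma 2 with $t=T$ and $u=P(x_0+w_T)$, and divide by $2\lambda$. ∎

**Remark 1.** By convexity, the same bound holds for the weighted average of the iterates. The proof works for any independent centered noise of finite variance, with $w_T$ in place of $sZ$. It also allows projection onto a closed convex set, if the minimum defining $M$ is taken over that set.

We record one more consequence. For slowly decaying steps and $t\le T+1$, take $u=P(w_t)$ in Lemma 2. Since $\mathbb EF(u)\le\Phi(s_t)$ and $\mathbb E\|w_t-u\|^2\le2\lambda\Phi(s_t)$,

$$\mathbb E\|x_t-w_t\|^2+\sum_{j<t}\eta_jF_j\le C\big(R^2+\lambda\Phi(s_t)+\lambda\eta L^2\big).\tag{2}$$

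### 3.3 Utility Guarantee for the Last Iterate

**Theorem 2.** If $T\ge2$ and the steps are slowly decaying, then
$$F_T\le C\Big(\frac{R^2}{\lambda}+\Phi(3s)+\eta L^2\log T\Big).$$
In particular, by Lemma 1(a),
$$F_T\le C\Big(\frac{R^2}{\eta T}+\eta\sigma^2p_\lambda(3s)+\eta L^2\log T\Big).$$

The proof tracks a free energy, which is the scaled loss plus a relative entropy. We show that the final free energy is not much above its recent average. We then show that this average is not much above the free energy of a law with about half the final loss and almost the same entropy. The entropy cancels when the two bounds are combined.

Put
$$\Psi=R^2/\lambda+\Phi(3s)+\eta L^2,\qquad N=\lambda\Psi/s^2\asymp\Psi/(\eta\sigma^2).$$
Let $\rho_t$ be the law of $x_t/s_t$. Write $\mathcal W$ for the 2-Wasserstein distance and $\mathrm{KL}(\pi)$ for the relative entropy of $\pi$ with respect to $\mathcal N(0,I_p)$. For $t\ge1$, $\rho_t$ is a Gaussian convolution with finite second moment, so $\mathrm{KL}(\rho_t)<\infty$.

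The key lemma reduces the loss at an entropy cost proportional to $N$. Simply shrinking toward $x_*$ could cost an amount proportional to $p$.

**Lemma 3.** For $T/2\le m\le T$ there are laws $\pi_m^\kappa$, $\kappa\in[0,1/4]$, such that $\pi_m^0=\rho_m$ and:

1. $\mathcal W(\pi_m^\kappa,\pi_m^{\kappa'})\le C|\kappa-\kappa'|\sqrt N$;
2. $\mathrm{KL}(\pi_m^\kappa)\le\mathrm{KL}(\rho_m)+C\kappa N$;
3. $\int F(cs_my)\,d\pi_m^\kappa(y)\le c(1-2\kappa)F_m+C\kappa\Psi$ whenever $0<c\le1/(1-\kappa)$.

*Proof.* Define
$$\phi(x)=\mathbb E_ZM(2x+sZ),\qquad\Gamma(x)=\mathbb E_ZM(2x+2sZ),$$
$$r(x)=\tfrac\lambda2\nabla\phi(x)=2x-\mathbb E_ZP(2x+sZ).$$
Let $\pi_m^\kappa$ be the law of $(x_m-\kappa r(x_m))/s_m$.

Lemma 1(a) gives $\phi\le\Gamma$. The vector $2w_m+2sZ$ is an isotropic Gaussian of scale at most $3s$. So Lemma 1(b) and (2) give

$$\mathbb E\Gamma(x_m)\le2\Phi(3s)+4\mathbb E\|x_m-w_m\|^2/\lambda\le C\Psi.\tag{3}$$

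We use four pointwise bounds:
$$\|r(x)\|^2\le2\lambda\Gamma(x),\qquad F(2x-r(x))\le\Gamma(x),$$
$$\langle r(x),x\rangle\ge-\tfrac\lambda2\Phi(s),\qquad\operatorname{tr}\nabla r(x)\le\tfrac{2\lambda}{s^2}\Gamma(x).$$
The first follows from Jensen's inequality and Lemma 1(b). The second follows from Jensen's inequality and $F\circ P\le M$. The third follows from $\langle\nabla\phi(x),x\rangle\ge\phi(x)-\phi(0)$. For the fourth, integration by parts gives
$$\operatorname{tr}\nabla r(x)=\tfrac{2\lambda}{s^2}\mathbb E\langle\nabla M(2x+sZ),sZ\rangle,$$
and convexity bounds the inner product by $M(2x+2sZ)$.

Claim 1 follows from the first bound, (3) and $s_m\asymp s$.

For claim 2, the map $r$ is smooth and $0\preceq\nabla r\preceq2I$. Thus $x\mapsto x-\kappa r(x)$ is a diffeomorphism whose Jacobian lies between $I/2$ and $I$. By change of variables,
$$\mathrm{KL}(\pi_m^\kappa)-\mathrm{KL}(\rho_m)=\mathbb E\Big[-\log\det(I-\kappa\nabla r)+\frac{\kappa^2\|r\|^2-2\kappa\langle r,x_m\rangle}{2s_m^2}\Big],$$
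with $r$ evaluated at $x_m$. The first term is at most $2\kappa\operatorname{tr}\nabla r$. The pointwise bounds and (3) now give claim 2.

For claim 3, write
$$c(x-\kappa r(x))=c(1-2\kappa)\,x+c\kappa\,(2x-r(x)).$$
The two weights sum to $c(1-\kappa)\le1$, and $F(0)=0$. By convexity, the value of $F$ at this point is at most $c(1-2\kappa)F(x)+c\kappa\Gamma(x)$. Apply (3). ∎

We also use one published inequality. Let $\rho$ and $\pi$ have finite second moments, let $Y\sim\rho$, and let $\rho^{(\theta)}$ be the law of $e^{-\theta}Y+\sqrt{1-e^{-2\theta}}Z$ for $\theta>0$. Then

$$\mathcal W^2(\rho^{(\theta)},\pi)\le\mathcal W^2(\rho,\pi)+2\theta\big(\mathrm{KL}(\pi)-\mathrm{KL}(\rho^{(\theta)})\big).\tag{4}$$

This is the integrated evolution variational inequality for the Ornstein–Uhlenbeck flow [Ambrosio et al., 2008, Chapter 11].

*Proof of Theorem 2.* Inequality (2) with $t=T+1$ gives $F_T\le CT\Psi$. We may therefore assume that $T$ exceeds any fixed universal constant.

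**Step 1: the free energy.** For $T/2\le t\le T$, put $\theta_t=\log(s_t/s_{t-1})$ and $\tau_t=s_t^2\theta_t/\eta_t$. Since $\theta_t=-\frac12\log(1-\sigma^2\eta_{t-1}^2/s_t^2)$ and the steps decay slowly,
$$\theta_t\asymp1/T,\qquad\tau_t=\tfrac12\sigma^2\eta_t\,(1+O(1/T)).$$
Hence there is a universal $C_0\ge1$ such that, for $T/2\le m\le t\le T$,

$$\max\{\log(s_t/s_m),\,|\log(\tau_t/\tau_m)|\}\le C_0(t-m)/T.\tag{5}$$

Let $T_0=T-\lfloor T/(4C_0)\rfloor$ and $\omega=\max_{T/2\le t\le T}\eta_t^2L^2/s_t^2\le CL^2/(\sigma^2T)$. Define
$$\mathcal E_t(\pi)=\frac1{\tau_t}\int F(s_ty)\,d\pi(y)+\mathrm{KL}(\pi),\qquad a_t=\mathcal E_t(\rho_t)<\infty.$$

Let $\rho_t'$ be the law of $(x_t-\eta_tg_t)/s_t$, so $\mathcal W^2(\rho_t',\rho_t)\le\omega$. Couple $Y\sim\pi$ optimally with $x_t/s_t$, conditionally independently of everything else given $x_t$. Expanding the square and using the subgradient inequality gives
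$$\mathcal W^2(\rho_t',\pi)\le\mathcal W^2(\rho_t,\pi)+\frac{2\eta_t}{s_t^2}\big(\mathbb EF(s_tY)-F_t\big)+\omega.$$
The update rule says exactly that $\rho_t=(\rho'_{t-1})^{(\theta_t)}$. Combining with (4), we obtain

$$\mathcal W^2(\rho_t',\pi)\le\mathcal W^2(\rho'_{t-1},\pi)+2\theta_t\big(\mathcal E_t(\pi)-a_t\big)+\omega.\tag{6}$$

We will sum (6) with weights. Put
$$\ell_t=\frac1{\sqrt{T(T-t+1)}},\qquad v_t=\prod_{j=t+1}^T(1+\ell_j),\qquad b_t=2v_t\theta_t.$$
Since $\sum_j\ell_j\le2$, we have $1\le v_t\le e^2$ and $b_t\asymp1/T$. Let $A_m$ be the average of $a_m,\dots,a_T$ with weights $b_m,\dots,b_T$.

**Step 2: an upper bound on $a_T$.** Fix $T_0\le m<T$ and let $k=T-m$. For $m\le t\le T$, put $\kappa_t=C_0(t-m)/T\le1/4$ and $\pi_t=\pi_m^{\kappa_t}$.

By (5), both $s_t/s_m$ and $\tau_m/\tau_t$ are at most $1/(1-\kappa_t)$. Also $1-2\kappa_t\le(1-\kappa_t)^2$. Lemma 3 with $c=s_t/s_m$ therefore gives
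$$\mathcal E_t(\pi_t)\le a_m+CNk/T.$$

Let $D_t=\mathcal W(\rho_t',\pi_t)$, so $D_m^2\le\omega$. For $t>m$, Lemma 3 and Young's inequality give
$$\mathcal W^2(\rho'_{t-1},\pi_t)\le\Big(D_{t-1}+\frac{C\sqrt N}T\Big)^2\le(1+\ell_t)D_{t-1}^2+\frac{CN}T\sqrt{\frac kT}.$$
Substitute both bounds into (6) and multiply by $v_t$. Since $v_t(1+\ell_t)=v_{t-1}$,
$$b_t(a_t-a_m)\le v_{t-1}D_{t-1}^2-v_tD_t^2+C\Big(\omega+\frac NT\sqrt{\frac kT}\Big).$$
Summing over $m<t\le T$ gives $A_{m+1}-a_m\le C(T\omega+N\sqrt{k/T})$. As in the suffix argument of Shamir and Zhang [2013],
$$A_{m+1}-A_m=\frac{b_m}{\sum_{t=m}^Tb_t}(A_{m+1}-a_m)\le\frac Ck\Big(T\omega+N\sqrt{\frac kT}\Big).$$
Now sum over $m$. The first term gives a harmonic sum, while $\sum_{k\le T}(kT)^{-1/2}\le2$. Thus

$$a_T\le A_{T_0}+C(N+T\omega\log T).\tag{7}$$

**Step 3: an upper bound on $A_{T_0}$.** Take $\pi=\pi_T^{1/4}$. For $T_0\le t\le T$ we have $s_t\le s_T$, and (5) gives $\tau_T/\tau_t\le4/3$. By Lemma 3,
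$$\mathcal E_t(\pi)\le a_T-\frac{F_T}{3\tau_T}+CN.$$

Each $w_t/s_t$ is standard Gaussian. By (2), both $\rho_{T_0-1}$ and $\rho_T$ are therefore within $\mathcal W$-distance $C\sqrt N$ of $\mathcal N(0,I_p)$. With claim 1 of Lemma 3, this gives $\mathcal W^2(\rho'_{T_0-1},\pi)\le C(N+\omega)$.

Multiply (6) by $v_t\le v_{t-1}$ and sum over $T_0\le t\le T$. Since $\sum_{t=T_0}^Tb_t\asymp1$,

$$A_{T_0}\le a_T-\frac{F_T}{3\tau_T}+C(N+T\omega).\tag{8}$$

Adding (7) and (8) cancels $a_T$ and $A_{T_0}$. We conclude that
$$F_T\le C\tau_T(N+T\omega\log T)\le C(\Psi+\eta L^2\log T).\qquad∎$$

The logarithm that multiplies $L^2$ is present even without noise [Harvey et al., 2019; Zamani and Glineur, 2023]. Its absence from the noise term depends on more than the covariance of the noise. The next example is in the spirit of the one-dimensional lower bound of Beretta et al. [2026a].

**Example 1.** Let $F(x)=a\|x\|_1$ with $a=L/\sqrt p$. Take $g_t=a\operatorname{sign}(x_t)$ with $\operatorname{sign}(0)=0$, a constant step, and $x_0=0$. Suppose $k_0=p\sigma^2/L^2$ is an integer.

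Replace the Gaussian noise as follows. Each coordinate of $z_{T-k}$ independently makes a jump of size $2a\max(k,k_0)$, with a random sign, with probability $k_0/(4\max(k,k_0)^2)$. Otherwise it is zero. This noise is symmetric and has covariance $\sigma^2I_p$.

In each coordinate the jump probabilities sum to at most $1/2$. So for $k\ge k_0$, with probability at least $k_0/(8k^2)$ the only jump occurs at time $T-k$. That coordinate of $x_T$ then has magnitude $\eta a(k+1)$. Hence
$$F_T\ge\tfrac18\eta p\sigma^2\log(T/k_0).$$
With $T=k_0^2$, this exceeds the bound of Theorem 2 by a factor of order $\log T$.

### 3.4 Expected Curvature along the Path of DP-GD

We now prove a converse. We start at the minimizer, so that all excess risk is caused by the noise. Let $\bar q=\frac1T\sum_{t<T}q_t$.

**Theorem 3.** Suppose $F$ is $\beta$-smooth, $g_t=\nabla F(x_t)$, the step is a constant $\eta\le2/\beta$, $T$ is even, and $x_0=x_*$. Then
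$$\tfrac13\Phi(s/\sqrt2)\le\bar q+\frac1\lambda\max_{t\le T}\|\mathbb Ex_t\|^2\le C\big(\Phi(2s)+\eta L^2\big).$$
If also $F(-x)=F(x)$ and $\langle\nabla F(x),x\rangle\le\gamma F(x)$ for all $x$, where $\gamma\ge2$, then
$$\frac{2^{-\gamma/2}}{3\gamma}\Phi(s)\le\frac1T\sum_{t<T}F_t\le\Phi(s)+\frac{\eta L^2}2.$$

*Proof.* We begin with the upper bound. Let $V=P(2w_T)$ and $V_t=\mathbb E[V\mid z_0,\dots,z_{t-1}]$. By convexity,
$$\langle g_t,x_t\rangle=2\langle g_t,x_t-V_t/2\rangle+\langle g_t,V_t-x_t\rangle\le2\langle g_t,x_t-V_t/2\rangle+F(V_t).$$
Lemma 2 with $u=V/2$ then gives

$$\bar q\le\frac{\mathbb E\|2w_T-V\|^2}{4\lambda}+\mathbb EF(V)+\eta L^2\le\Phi(2s)+\eta L^2.\tag{9}$$

The mean is controlled by (2), because $\|\mathbb Ex_t\|^2\le\mathbb E\|x_t-w_t\|^2$.

For the lower bound, we show that an iterate which keeps most of the injected variance is close to a Gaussian. Courtade et al. [2019] prove such an inequality with Stein kernels; we give a direct argument.

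Realize $w_t=B_{s_t^2}$ for a standard Brownian motion $B$. The map $x\mapsto x-\eta\nabla F(x)$ is 1-Lipschitz, so $x_t$ is 1-Lipschitz in each increment $w_{j+1}-w_j$. The Clark–Ocone formula gives
$$x_t-\mathbb Ex_t=\int_0^{s_t^2}J_v\,dB_v$$
with adapted matrices satisfying $\|J_v\|_{\rm op}\le1$. Take a measurable polar decomposition $J_v=S_vO_v$, where $0\preceq S_v\preceq I$ and $O_v$ is orthogonal. By Lévy's characterization, $w'=\int_0^{s_t^2}O_v\,dB_v$ has law $\mathcal N(0,s_t^2I_p)$. The Itô isometry and $(I-S_v)^2\preceq I-S_v^2$ give
$$\mathbb E\|x_t-\mathbb Ex_t-w'\|^2\le ps_t^2-\mathbb E\|x_t\|^2+\|\mathbb Ex_t\|^2.$$

Expanding the update, and using the 1-Lipschitz property for the upper bound, gives

$$ps_t^2-2\lambda\bar q\le\mathbb E\|x_t\|^2\le ps_t^2.\tag{10}$$

Hence $\mathbb E\|x_t-w'\|^2\le2\lambda\bar q+2\|\mathbb Ex_t\|^2$. Taking $u=x_t$ in the definition of $M(w')$ yields
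$$\Phi(s_t)\le q_t+\bar q+\|\mathbb Ex_t\|^2/\lambda.$$
Average over $T/2\le t<T$. On this range $s_t\ge s/\sqrt2$ and the mean of $q_t$ is at most $2\bar q$. This proves the first statement.

Under the additional hypotheses, $\mathbb Ex_t=0$ and $q_t\le\gamma F_t$. For $c\ge1$, integrating along rays gives $F(cx)\le c^\gamma F(x)$. Taking $u=cP(x)$ then gives $M(cx)\le c^\gamma M(x)$, so $\Phi(s)\le2^{\gamma/2}\Phi(s/\sqrt2)$. This proves the second lower bound, and the matching upper bound is Theorem 1. ∎

**Remark 2.** Consider the ratio (1) over the whole run,
$$\nu_{\rm path}=\frac{\sum_{t<T}q_t}{\sum_{t<T}\mathbb E\|x_t\|^2}.$$
In the setting of Theorem 3, suppose $F$ is even and $4p_\lambda(2s)+L^2/\sigma^2\le p/16$. By (9) and (10), the time average of $\mathbb E\|x_t\|^2$ lies in $[ps^2/8,\,ps^2/2]$. Theorem 3, (9) and Lemma 1(a) then give
$$\tfrac2{27}\,\nu_\lambda(s/3)\le\nu_{\rm path}\le32\,\nu_\lambda(2s)+\frac{8L^2}{\lambda p\sigma^2}.$$
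So the curvature met along the path is the capped one.

**Remark 3.** The noise term of Theorem 2 is tight on every quadratic. With eigenvalues $h_j\le1/\eta$, exact gradients, a constant step and $x_0=x_*$,
$$F_T=\frac{\eta\sigma^2}2\sum_j\frac{1-(1-\eta h_j)^{2T}}{2-\eta h_j}\ge\frac{\eta\sigma^2}4p_\lambda.$$

### 3.5 Utility Guarantees for DP-SGD

We use the standard privacy bound [Abadi et al., 2016], in the form stated by Li et al. [2022]. There are constants $c_1,c_2$ such that, for $n\ge10$, $\delta\le1/2$ and $\epsilon<c_1T/n^2$, DP-SGD is $(\epsilon,\delta)$-DP when
$$\sigma=\zeta\sqrt T,\qquad\zeta=\frac{c_2L\sqrt{\log(1/\delta)}}{n\epsilon}.$$
Fix $\epsilon\le1$, $\delta\le1/n$, and an even $T\asymp n^2$ with $T>n^2/c_1$. Let $x_0$ be deterministic.

**Theorem 4.** Suppose the losses are convex and $L$-Lipschitz. With a constant step chosen from the stated parameters, the last iterate of DP-SGD satisfies the following bounds.

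(a) Always, $F_T\le CR\zeta\sqrt p$.

(b) If $F$ is $C^2$ and $\operatorname{tr}\nabla^2F(x)\le\Lambda$ for all $x$, then $F_T\le C\big(R\zeta+(\Lambda R^4\zeta^2)^{1/3}\big)$.

(c) Suppose $F$ is $C^2$ and $h_j(x)\le j^{-\alpha}$ for all $x$ and $j$, where $\alpha>1$. If $R=1$ and $\zeta\le1$, then $F_T=O_\alpha(\zeta^{2\alpha/(2\alpha+1)})$. Conversely, let $L=R=1$, $n\epsilon\ge2$, $\delta=o(1/n)$ and $p\ge(n\epsilon)^{2/(2\alpha+1)}$. Then every $(\epsilon,\delta)$-DP algorithm has risk $\Omega((n\epsilon)^{-2\alpha/(2\alpha+1)})$ on some such problem.

(d) Suppose that for each $j<p$ there is an orthogonal projection $\Pi_j$ of rank $j$ with $\|(I-\Pi_j)g\|\le G_j$ for all subgradients $g$ of $F$. Put $\Pi_j=I$ and $G_j=0$ for $j\ge p$. Then for each $1\le k\le p$,
$$F_T\le CR\Big(\zeta\sqrt k+\sum_{i\ge0}2^{i/2}G_{2^ik}\Big).$$

With decaying steps we have a further bound.

(e) Let $\eta_t=1/(\nu(t+t_0))$, where $2\le t_0\le T\min\{1,\zeta\sqrt p/L\}$. If $q_t\ge\nu\mathbb E\|x_t\|^2$ for all $t<T$, then $F_T\le Cp\zeta^2/\nu$.

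*Proof.* With the constant step $\lambda/T$ we have $s=\lambda\zeta$. Also $L^2\log T/T\le C\zeta^2$, because $\delta\le1/n$. Theorem 2 gives

$$F_T\le C\big(R^2/\lambda+\lambda\zeta^2+\Phi(3\lambda\zeta)\big),\qquad\Phi(3\lambda\zeta)\le9\lambda\zeta^2p_\lambda(3\lambda\zeta).\tag{11}$$

(a) Use $p_\lambda\le p$ and take $\lambda=R/(\zeta\sqrt p)$.

(b) Lemma 1(c) gives $p_\lambda\le\lambda\Lambda$. Take $\lambda=\min\{R/\zeta,(R^2/(\Lambda\zeta^2))^{1/3}\}$.

(c) Lemma 1(c) gives $p_\lambda\le\sum_j\min\{1,\lambda j^{-\alpha}\}=O_\alpha(\lambda^{1/\alpha})$. Take $\lambda=\zeta^{-2\alpha/(2\alpha+1)}$.

For the converse we use Lemma 5.1 of Bassily et al. [2014]. When $\delta=o(1/m)$, every $(\epsilon,\delta)$-DP estimator of the mean of $m$ unit vectors in $\mathbb R^k$ has, on some input, error $\Omega(\min\{1,\sqrt k/(m\epsilon)\})$ with probability at least $1/3$.

Put $k=\lfloor(n\epsilon/2)^{2/(2\alpha+1)}\rfloor$, $m=\lceil\sqrt k/\epsilon\rceil$ and $h=m/n\le k^{-\alpha}$. Given unit vectors $\xi_1,\dots,\xi_m$ with mean $\bar\xi$, pad them with $n-m$ zero vectors. Choose a convex, $C^2$, 3-Lipschitz radial function $\psi$ with $\nabla^2\psi\preceq I$ and $\psi(v)=\|v\|^2/2$ for $\|v\|\le2$. Give record $i$ the loss $\frac14(h\psi(v)-\langle\xi_i,v\rangle)$, where $v$ is the first $k$ coordinates of $x-x_0$.

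This problem belongs to the class, and the excess risk of $x$ is at least $\frac h8\min\{1,\|v-\bar\xi\|^2\}$. So every private algorithm has risk $\Omega(h)$ on some input, which is the claimed bound.

(d) We decompose the space as Li et al. [2022] do. Let $\mathcal V_i$ be the span of the ranges of $\Pi_k,\Pi_{2k},\dots,\Pi_{2^ik}$. Given $w$, let $u$ be its projection onto $\mathcal V_0^\perp$. Let $u^{(i)}$ be its component in $\mathcal V_{i+1}\cap\mathcal V_i^\perp$, a space of dimension at most $2^{i+1}k$. For $g\in\partial F(u)$,
$$F(u)\le\langle g,u\rangle\le\sum_iG_{2^ik}\|u^{(i)}\|.$$
Using this $u$ in the definition of $M(w)$ gives
$$\Phi(\varsigma)\le\frac{\varsigma^2k}{2\lambda}+\varsigma\sum_i\sqrt{2^{i+1}k}\,G_{2^ik}.$$
Take $\lambda=R/(\zeta\sqrt k)$ in (11).

(e) Let $e_t=\mathbb E\|x_t\|^2$ and $G^2=L^2+p\sigma^2\le CTp\zeta^2$. The hypothesis at $t=0$ gives $e_0\le L^2/\nu^2$. As in Yu et al., $e_{t+1}\le(1-2\nu\eta_t)e_t+\eta_t^2G^2$. Multiplying by $(t+t_0)(t+t_0-1)$ and telescoping gives
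$$(t+t_0-1)(t+t_0-2)\,e_t\le t_0^2e_0+tG^2/\nu^2.$$
Hence $e_{T/2}\le Cp\zeta^2/\nu^2$. The last $T/2$ steps decay slowly, and each has size of order $1/(\nu T)$. Apply Theorem 2 to them, starting from $x_{T/2}$ and using $p_\lambda\le p$. ∎

Parts (a) and (e) remove the factor $\log n$ from both rates in Theorem 2 of Yu et al., using a constant and a shifted schedule respectively. Part (e) imposes their curvature condition only along the path, as their Remark 2 suggests. A Lipschitz function cannot satisfy it with $\nu>0$ on all of $\mathbb R^p$.

In part (d), Li et al. have $\big(\sum_i(i+1)^22^{i+1}G_{2^ik}^2\big)^{1/2}$ in place of our sum. By Cauchy–Schwarz, our bound implies their rate. It also needs neither their regularizer nor averaging.

Parts (b) and (c) allow the Hessian eigenvectors to vary with $x$. The next example shows that this can remove a polynomial dependence on the dimension.

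**Example 2.** For $1<\alpha<2$, give a record with label $i\in[p]$ the loss
$$\max_{y\in\text{simplex}}\Big\{\langle y,x\rangle+\frac{\sum_jy_j^{2-\alpha}}{(2-\alpha)(\alpha-1)}\Big\}-x^{(i)},$$
where $x^{(i)}$ is the $i$-th coordinate. This is the Tsallis analogue of the softmax loss. Its Hessian is at most $\operatorname{diag}(y_j^\alpha)$, where $y$ is the maximizer. The $j$-th largest entry of $y$ is at most $1/j$, so part (c) gives a rate independent of $p$.

On the other hand, $y$ can approach the midpoint of any edge of the simplex. The Hessian then approaches $2^{-\alpha}vv^\top$, where $v$ is the unit vector along that edge, and there are $\lfloor p/2\rfloor$ orthogonal edges. By Hadamard's inequality for $(I+\lambda H)^{-1}$, any matrix $H$ dominating all the Hessians has $\log\det(I+\lambda H)=\Omega(p)$ for $\lambda\ge1$. Differences of gradients also approach every edge vector, which forces $G_k=\Omega(1)$ for $k\le p/8$. So the earlier bounds in Table 1 give no dimension-independent rate here.

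Similarly, softmax regression with features of norm at most one satisfies part (b) with $\Lambda=1$, for any number of classes and features.

### 3.6 Discussion

*Output perturbation.* A minimizer regularized by $\|x-x_0\|^2/(2\lambda)$ has sensitivity at most $2L\lambda/n$. It is therefore released with noise of scale about $\lambda\zeta=s$, the same total noise that DP-SGD injects. Started at $x_*$, output perturbation at scale $s$ pays $\mathbb EF(sZ)$, while the noise term in Theorem 1 is $\mathbb EM(sZ)\le\mathbb EF(sZ)$. For a quadratic these are $\frac{s^2}2\operatorname{tr}H$ and $\frac{s^2}2\operatorname{tr}[H(I+\lambda H)^{-1}]$. Both methods thus pay for average curvature, and the advantage of gradient perturbation is the cap.

*Langevin analyses.* Inequalities such as (6) come from Durmus et al. [2019] and Freund et al. [2022]. The closest work is Ma et al. [2022], who already apply the suffix argument to a free energy. Their algorithm uses weight decay, and their bound pays the whole relative entropy of a comparator, which produces the log-determinant. Our martingale comparator and Lemma 3 remove the need for weight decay and a dominating Hessian. The cancellation between (7) and (8) removes the entropy cost.

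*Last-iterate bounds.* For general bounded noise, the projected method with a constant step loses a nearly logarithmic factor already in dimension two [Beretta et al., 2026b]. Positive results for constant steps are known on the line with i.i.d. noise [Beretta et al., 2026a], and in a framework with dimension-dependent constants [arXiv:2612.11644]. Schedules tailored to the horizon also remove the logarithm [Jain et al., 2019], but their analysis charges the full variance $p\sigma^2$. Theorem 2 has a universal constant and charges only $p_\lambda\sigma^2$.

## 4 Conclusion

Once capped at the inverse of the total step size, the expected curvature bounds the cost of gradient perturbation on every convex objective. The bound holds for the last iterate with no logarithm in the noise term.

Two questions remain. Theorem 2 is proved for unprojected updates with isotropic noise, and we do not know whether it survives projection or a general Gaussian covariance. Also, our lower bounds on the risk of individual instances require symmetry. For other smooth objectives, Theorem 3 characterizes only the sum of the curvature term and the drift of the mean iterate.
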